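\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sx}{\mathcal S}
\newcommand{\G}{\mathcal G}

\title{Several treatments and a categorical outcome in IV models:\\ an impossibility theorem and a characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper asks whether rank similarity has a categorical counterpart when there are more than two treatments. The instrument consists of a control arm and one encouragement for each active treatment, with monotone responses, interior probabilities, and a full-rank first stage. With three or more treatments, giving all potential outcomes the same association with treatment choice in each arm does not guarantee identification. This holds for odds ratios and for every other smooth association measure that leaves the outcome margin free, respects independence, and ignores labels. I then require effects to be constant across compliance groups on the scale of a smooth link onto the simplex. This guarantees identification of all potential-outcome distributions, for every number of treatments, if and only if the link is triangular, as sequential logit is. With three or more categories, no link that treats them symmetrically qualifies. Multinomial logit gives the guarantee exactly when there are at most three treatments or only two categories.
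\end{abstract}

\section{Introduction}

People often choose among several programs, and the result of the choice is often a category. A job seeker picks a form of training and ends up in a sector. A student picks a field and ends up in an occupation. An instrument that promotes one program draws people from all the others, so its effect on outcomes mixes several treatment comparisons.

For continuous outcomes, rank similarity resolves the problem. It holds fixed the dependence between potential outcomes and selection while leaving the outcome distributions free \citep{ch}. Combined with monotone encouragements and support conditions, it identifies those distributions for any number of treatments \citep{fusejima}. Categories have no ranks. \citet{boussim} therefore proposes \emph{association similarity}, which holds odds ratios fixed instead, and proves identification for two treatments under a dominance condition. Does this idea, or some version of it, do for categorical outcomes what rank similarity does for continuous ones?

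I study this question for $J$ treatments and $q$ categories. The instrument has a control arm and $J-1$ encouragements. Each encouragement moves people only toward its own treatment, probabilities are interior, and the first stage has full rank. I call a restriction \emph{identifying} if it determines the potential-outcome distributions in every such population.

The first result is that association similarity is not identifying once $J\ge3$, and that changing the measure of association does not help. Consider any smooth measure that leaves the outcome margin free, respects independence, and ignores labels. Then some population with nonzero effects satisfies all the assumptions and generates the same data as a population in which nobody is affected. The proof shows that identification would force the measure to behave linearly, and that such a measure cannot keep probabilities positive.

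The second result describes what works. I require treatment effects to be the same across compliance groups on the scale of a link function, with unrestricted outcome levels. The groups can be defined by baseline choices and switches or, under unordered monotonicity, by response types. This restriction is identifying for every $J$ if and only if the link is \emph{triangular}. Sequential logit is an example, so all $J$ population distributions can be recovered for any $J$ and $q$. No symmetric link is triangular when $q\ge3$. Within this class, a restriction that works for every $J$ must therefore treat the categories asymmetrically, even when they are nominal.

The third result gives the exact limit of odds ratios. Imposed across compliance groups, they are identifying if and only if $J\le3$ or $q=2$.

\section{Related Literature}

The closest paper is \citet{boussim}, which builds on the discrete dependence concept of \citet{geenens}. I take from it the latent tables, the similarity assumption, and the device of assembling a population from outcome distributions within strata. \citet{chesher} shows that the quantile IV model generally gives only bounds for discrete outcomes. \citet{cfhw} obtain point identification for ordered outcomes by restricting dependence across instrument values, rather than across potential outcomes.

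The design is that of \citet{klm}, \citet{ls}, and \citet{bht}, and it is Example~I in \citet{fusejima}. Unordered monotonicity is due to \citet{hp}. \citet{goff} characterizes what instruments identify when outcomes are unrestricted. My negative results concern restrictions on outcomes that are strong enough to balance equations and unknowns.

Constant effects on a logit scale are familiar from structural mean models \citep{vg,rr}, whose estimating equations can have several roots \citep{burgess}. Sequential logit \citep{tutz} and triangular maps \citep{rosenblatt} are classical. The scalar uniqueness argument I use is the connected-substitutes argument of \citet{bgh}, and \citet{fusejima} solves a related system under rank similarity. To my knowledge, the impossibility theorem, the characterization of links, and the threshold for odds ratios are new.

\section{Framework and discrete dependence}

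\subsection{Potential outcomes and encouragements}

The treatment $D$ and the instrument $Z$ take values in $\{0,\dots,J-1\}$, and the outcome $Y$ takes values in $\{c_1,\dots,c_q\}$, with $J,q\ge2$. Arm $0$ is the control, and arm $z\ge1$ encourages treatment $z$. Potential outcomes are $Y_d$ and potential treatments are $D_z$, with $D=D_Z$ and $Y=Y_D$. The response type is $S=(D_0,\dots,D_{J-1})$.

Let $\Sx_n$ be the set of strictly positive probability vectors in $\R^n$, and $H_n$ the space of vectors in $\R^n$ that sum to zero. The targets are the vectors $\pi_d=\Prb(Y_d=\cdot\,)$. The data reveal
\[
f_{zj}=\Prb(Y=\cdot\,,D=j\mid Z=z)\in\R^q,\qquad p_{zj}=\Prb(D=j\mid Z=z).
\]

\begin{assumption}[Instrument validity]\label{a:iv}
Every arm has positive probability, and $Z$ is independent of $(Y_0,\dots,Y_{J-1},S)$.
\end{assumption}

\begin{assumption}[Monotone encouragement]\label{a:mon}
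$D_z\in\{D_0,z\}$ for every $z\ge1$.
\end{assumption}

\begin{assumption}[Interiority and relevance]\label{a:rel}
For all $d$ and $k$, $\Prb(Y_d=c_k\mid S)>0$ almost surely. The matrix $(p_{zj})$ has positive entries and is nonsingular.
\end{assumption}

For $z\ge1$ and $j\ne z$, I call $\{D_0=j,D_z=z\}$ a \emph{switching group}. If every switching group has positive probability, then $f_{zz}>f_{0z}$ and $f_{zj}<f_{0j}$ in every category. This is the categorywise dominance condition of \citet{boussim}, extended to several treatments. \emph{Unordered monotonicity} is the additional requirement that, for each $j$, the events $\{D_z=j\}$, $z=0,\dots,J-1$, be totally ordered by inclusion.

\begin{definition}\label{d:id}
A restriction is \emph{identifying} for $(J,q)$ if any two populations that satisfy it and Assumptions~\ref{a:iv}--\ref{a:rel}, and have the same law of $(Y,D,Z)$, have the same $(\pi_0,\dots,\pi_{J-1})$.
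\end{definition}

\subsection{Association measures}

A \emph{table} is a strictly positive $q\times J$ probability matrix, with outcomes in rows and treatments in columns. An association measure is a function $\Omega$ on tables, with values in any set.

\begin{definition}\label{d:adm}
The measure $\Omega$ is \emph{admissible} if it has three properties.
\begin{enumerate}
\item[(i)] \emph{Free outcome margin.} For every table $\Pi$ and every $\pi\in\Sx_q$, exactly one table $T(\Pi,\pi)$ has row margin $\pi$, the column margin of $\Pi$, and association $\Omega(\Pi)$. The map $T$ is infinitely differentiable.
\item[(ii)] \emph{Independence.} Product tables with the same column margin have the same association.
\item[(iii)] \emph{Labels.} Two tables with the same association still have the same association after a common permutation of their rows or of their columns.
\end{enumerate}
\end{definition}

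Property (i) is what one asks of a discrete copula. Odds ratios satisfy it by matrix scaling \citep{sinkhorn} and the implicit function theorem, and they are admissible. For a binary outcome, so are differences between columns on a probit scale.

\section{Identification results}

\subsection{Similarity within arms}

Let $\Pi^d_z$ be the table of $(Y_d,D_z)$.

\begin{assumption}[Association similarity]\label{a:sim}
For each $z$, $\Omega(\Pi^d_z)$ does not depend on $d$.
\end{assumption}

For $J=2$ and odds ratios, Assumption~\ref{a:sim} is identifying by Theorem~1 of \citet{boussim}. For every $J$ and every admissible measure, the latent tables have $J(qJ-1)$ free parameters, exactly as many as the observed tables. The count is misleading.

\begin{theorem}[Impossibility]\label{t:imp}
Let $J\ge3$, $q\ge2$, and let $\Omega$ be admissible. There are two populations that satisfy Assumptions~\ref{a:iv}--\ref{a:sim} and have the same law of $(Y,D,Z)$, such that the $\pi_d$ are not all equal in the first and $Y_0=\dots=Y_{J-1}$ in the second. Both satisfy unordered monotonicity, and in both every switching group has positive probability.
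\end{theorem}

Monotonicity, dominance, and relevance together thus cannot always reveal whether treatment has any effect. The theorem does not say that identification fails in every population, or how large the set of failures is. For odds ratios with $J=3$ and $q=2$, Section~\ref{s:ex} exhibits an open set of failures.

\subsection{Similarity across compliance groups}

A \emph{link} is a $C^1$ diffeomorphism $\Gamma$ from $H_q\cong\R^{q-1}$ onto $\Sx_q$. It turns any index into a valid distribution. Let $\G$ consist of the events of positive probability in one of two families:
\begin{enumerate}
\item[(a)] the baseline groups $\{D_0=j\}$ and the switching groups;
\item[(b)] the response types $\{S=s\}$.
\end{enumerate}

\begin{assumption}[Link similarity]\label{a:link}
For a known link $\Gamma$, there are vectors $\alpha_d$ and $\beta_G$ such that
\[
\Prb(Y_d=\cdot\mid G)=\Gamma(\alpha_d+\beta_G)\qquad\text{for all $d$ and all }G\in\G.
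\]
In version (b), unordered monotonicity also holds.
\end{assumption}

The results below hold for each version separately. The vectors $\beta_G$ allow selection on outcome levels. With the multinomial logit link $\Gamma(\eta)_k\propto e^{\eta_k}$, version (b) says that the odds ratios of $(Y_d,S)$ do not depend on $d$. It is association similarity with the response type in place of $D_z$.

Each group $G$ has a single baseline treatment $j(G)$. The data reveal
\[
m_G=\Prb(G),\qquad \gamma_G=\Gamma^{-1}\bigl(\Prb(Y_{j(G)}=\cdot\mid G)\bigr).
\]
In version (a), this follows from $f_{0j}$ and the differences $f_{0j}-f_{zj}$. In version (b), the event $\{D_0=j\}$ and its subsets $\{D_z=j\}$, $z\ne j$, form a chain whose order is revealed by their probabilities. The types with $D_0=j$ are the successive differences of this chain and its smallest member, so differencing again applies.

Let $\G_0$ be the partition of the population into baseline groups in version (a), or into types in version (b). For $z\ge1$, let $\G_z$ be the partition of $\{D_z\ne D_0\}$ into switching groups or types, respectively. Normalize $\alpha_0=0$. Then
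\begin{align}
f_{zz}-f_{0z}&=\sum_{G\in\G_z}m_G\,\Gamma(\gamma_G+\alpha_z-\alpha_{j(G)}),\qquad z\ge1,\label{e:sys}\\
\pi_d&=\sum_{G\in\G_0}m_G\,\Gamma(\gamma_G+\alpha_d-\alpha_{j(G)}).\label{e:pi}
\end{align}
The distributions are identified whenever (\ref{e:sys}) has only one solution.

\begin{definition}
A link is \emph{triangular} if there are linear coordinates $\eta_1,\dots,\eta_{q-1}$ on $H_q$ and affine coordinates on $\Sx_q$ in which each component $\Gamma_k$ depends only on $\eta_1,\dots,\eta_k$. It is \emph{symmetric} if it commutes with permutations of the categories.
\end{definition}

For an example, place the categories at the leaves of a binary tree, and number its $q-1$ internal nodes so that ancestors come first. At node $k$, go left with probability $\Lambda(\eta_k)$, where $\Lambda$ is the logistic distribution function. This is \emph{sequential logit}. The unconditional probabilities of taking each left branch are affine coordinates on $\Sx_q$, and in them the link is triangular.

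\begin{theorem}[Characterization of identifying links]\label{t:tri}
Fix $q\ge2$ and a link $\Gamma$. If $\Gamma$ is triangular, Assumption~\ref{a:link} is identifying for every $J\ge2$. If $\Gamma$ is not triangular, it fails to be identifying for all sufficiently large $J$.
\end{theorem}

\begin{corollary}\label{c:sym}
If $q\ge3$, no symmetric link is triangular. Hence no symmetric link makes Assumption~\ref{a:link} identifying for every $J$.
\end{corollary}

\begin{theorem}[The limit of odds ratios]\label{t:logit}
With the multinomial logit link, Assumption~\ref{a:link} is identifying if and only if $J\le3$ or $q=2$.
\end{theorem}

\section{Discussion of the similarity assumptions}

\subsection{Economic interpretation}

With two treatments, an encouragement moves people along one margin. With three, it also changes who remains in each competing treatment. Assumption~\ref{a:sim} is imposed afresh on these new columns. The share of the population effect that it assigns to one column can then change when people move between the other two. This change can offset the direct effect of the encouragement.

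Covariance avoids the problem. If the covariances between outcome and treatment indicators in $\Pi^d_z$ do not depend on $d$, then $\Prb(Y=\cdot\mid Z=z)=\sum_jp_{zj}\pi_j$, which is linear IV. But a given covariance is compatible with only some outcome margins, so Definition~\ref{d:adm}(i) fails. Theorem~\ref{t:imp} shows that no admissible measure retains the identification guarantee of linear IV.

The failure in Theorem~\ref{t:logit} has another source. With four treatments, an encouragement can draw from three alternatives. One group of switchers may move from manufacturing to services, a second from services to unemployment, and a third from unemployment to manufacturing. The flows cancel, and multinomial logit allows such a cycle in every arm at once.

\subsection{Connection with rank similarity}

Rank similarity compares treatments at one quantile at a time. Each comparison is scalar, so some treatment is highest, and switches into it cannot offset one another. A triangular link restores this property. The researcher might first compare employment with unemployment, and then compare sectors among the employed. Theorem~\ref{t:tri} shows that among link restrictions, such a sequence of scalar comparisons is necessary for identification at every $J$. The sequence is a substantive assumption, and different trees can give different answers.

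\section{Estimation}

Consider version (a) with a triangular link, and suppose that every switching group has positive probability.

\begin{enumerate}
\item \textbf{Estimate the group distributions.} Compute $f_{zj}$, $m_G$, and $\gamma_G$ from sample frequencies.
\item \textbf{Solve one coordinate at a time.} For $k=1,\dots,q-1$, hold the earlier coordinates fixed. For every $z\ge1$, solve coordinate $k$ of equation $z$ in (\ref{e:sys}) for $\alpha_{zk}$, given the previous values of the other $\alpha_{jk}$. Repeat until convergence.
\item \textbf{Recover the distributions.} Insert the solution in (\ref{e:pi}).
\end{enumerate}

The proof of Theorem~\ref{t:tri} shows that the iteration converges geometrically from any starting point whenever (\ref{e:sys}) has a solution. It also shows that the Jacobian is nonsingular. Under the model and i.i.d.\ sampling, the implicit function theorem therefore gives a sample solution with probability tending to one, and the delta method gives asymptotic normality at rate $\sqrt n$. The estimates lie in the simplex by construction.

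\section{Illustration: A large effect that the data conceal}\label{s:ex}

Table~\ref{tab} describes three treatments and a binary outcome. Treatments 1 and 2 raise the probability of $c_1$ from $165/330$ to $273/330$, or by 32.7 percentage points.

\begin{table}[ht]
\centering
\caption{Latent counts of $(c_1,c_2)$ per 330 people}\label{tab}
\begin{tabular}{llccc}
\toprule
Arm & Outcome & $D_z=0$ & $D_z=1$ & $D_z=2$\\
\midrule
$z=0$ & $Y_0$ & $(55,55)$ & $(55,55)$ & $(55,55)$\\
 & $Y_1,Y_2$ & $(91,19)$ & $(91,19)$ & $(91,19)$\\
$z=1$ & $Y_0$ & $(36,54)$ & $(126,84)$ & $(3,27)$\\
 & $Y_1,Y_2$ & $(72,18)$ & $(189,21)$ & $(12,18)$\\
$z=2$ & $Y_0$ & $(36,54)$ & $(3,27)$ & $(126,84)$\\
 & $Y_1,Y_2$ & $(72,18)$ & $(12,18)$ & $(189,21)$\\
\bottomrule
\end{tabular}
\end{table}

Treatment multiplies the odds in every column by $91/19$ in arm 0 and by $6$ in the other arms, so association similarity holds. Yet the observed probability of $c_1$ is the same in all arms, because $55+91+91=36+189+12$. The data are therefore also consistent with no effect. The ambiguity survives perturbation.

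\begin{proposition}\label{p:open}
Let $J=3$, $q=2$, and let $\Omega$ be the odds ratios. There is a nonempty open set of observed tables, each of which is generated by two populations satisfying Assumptions~\ref{a:iv}--\ref{a:sim}, one with $\pi_{11}-\pi_{01}>0.3$ and one with $|\pi_{11}-\pi_{01}|<0.01$.
\end{proposition}

\section{Conclusion}

In monotone encouragement designs, the identification guarantee of association similarity is special to two treatments, and no admissible measure extends it to three. Holding effects constant across compliance groups restores the guarantee. Odds ratios then suffice for three treatments or a binary outcome. The links that suffice for every number of treatments are exactly the triangular ones.

\appendix
\section{Proofs}

\subsection{Preliminaries}

For $z\ge1$ and $j\ne z$, let $m_{zj}=\Prb(D_0=j,D_z=z)$, and write $z\to j$ if $m_{zj}>0$. Call the design \emph{connected} if every $z\ge1$ has a directed path to $0$. Unit vectors are denoted by $e_j$.

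\begin{lemma}\label{l:max}
Let Assumptions~\ref{a:iv} and \ref{a:mon} hold.
\begin{enumerate}
\item[(i)] If the design is connected and $\sum_{j:z\to j}w_{zj}(x_z-x_j)=0$ for all $z\ge1$, with positive weights $w_{zj}$, then $x\in\R^J$ is constant.
\item[(ii)] The matrix $(p_{zj})$ is nonsingular if and only if the design is connected.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $x$ is maximal at $z\ge1$, it is maximal at every $j$ with $z\to j$, and hence at $0$. The same holds for the minimum.

(ii) The rows $p_z$ satisfy $(p_z-p_0)^\top x=\sum_{j\ne z}m_{zj}(x_z-x_j)$. In a connected design, a null vector is constant by (i), and therefore zero. Otherwise, let $I$ be the set of treatments $z\ge1$ with no path to $0$. The $|I|$ vectors $p_z-p_0$, $z\in I$, are supported on $I$, and the entries of each sum to zero. They are linearly dependent.
\end{proof}

\begin{lemma}\label{l:twin}
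Suppose that Assumptions~\ref{a:iv}--\ref{a:rel} hold and that $Y$ is independent of $Z$. Replacing every $Y_d$ by $Y_{D_0}$ preserves these assumptions and the law of $(Y,D,Z)$. The new population satisfies Assumption~\ref{a:sim} for every $\Omega$, and the equation in Assumption~\ref{a:link} for every link.
\end{lemma}

\begin{proof}
For $j\ne z$, we have $D_0=j$ on $\{D_z=j\}$, so $f_{zj}$ is unchanged. The new value of $\sum_jf_{zj}$ is the law of $Y_{D_0}$. This is the old law of $Y$ given $Z=0$, and hence given $Z=z$. Thus $f_{zz}$ is unchanged too. Response types are unchanged, and interiority is inherited. The last claim holds because the potential outcomes coincide.
\end{proof}

I construct populations by assigning to each type $s$ positive vectors $\Prb(Y_d=\cdot\,,S=s)$ whose totals do not depend on $d$. The $Y_d$ are then drawn independently given $S$, and $Z$ is drawn independently of everything else.

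A \emph{stayer} takes the same treatment in all arms. For $z\ge1$ and $j\ne z$, the \emph{threshold type} $(j,z)$ takes $j$ in arms below $z$ and the encouraged treatment in all other arms. The \emph{single-response type} $(j,z)$ takes $z$ in arm $z$ and $j$ otherwise. All these types satisfy Assumption~\ref{a:mon}. A population of stayers and threshold types satisfies unordered monotonicity. In each construction below, all stayers and all switching groups have positive mass, so Assumption~\ref{a:rel} holds by Lemma~\ref{l:max}.

\subsection{Proof of Theorem~\ref{t:imp}}

By Lemma~\ref{l:twin}, it suffices to construct the first population with $Y$ independent of $Z$. Step~2 does so under a condition on the derivatives of $T$. Steps~3--5 show that this condition must hold at some table.

\paragraph{Step 1: Reduction to two rows.}
By Definition~\ref{d:adm}(i) and (iii), $T$ commutes with permutations. If rows $2,\dots,q$ of $\Pi$ are equal and entries $2,\dots,q$ of $\pi$ are equal, then rows $2,\dots,q$ of $T(\Pi,\pi)$ are equal. I use only such tables and merge these rows. The final population is recovered by splitting the merged category uniformly at random.

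Write a two-row table as $(\rho,u,v)\in(0,1)\times\Sx_J^2$, with rows $\rho u$ and $(1-\rho)v$. Let $x(\Pi,\rho')$ be the first row of $T(\Pi,\rho')$, and define
\[
V(\rho,u,v)=\frac{\partial}{\partial\rho'}\,x\bigl((\rho,u,v),\rho'\bigr)\Big|_{\rho'=\rho}.
\]
The entries of $V$ sum to one, so $A=\partial_uV$, $B=\partial_vV$, and $M=A+B$ map $H_J$ into itself. Definition~\ref{d:adm}(ii) gives $V(\rho,p,p)=p$. Hence $M=I$ when $u=v$.

For each $z$, let $C_z=\{h\in H_J:h_j<0\text{ for all }j\ne z\}$. Given a table and $\tau\in\R^J$, set
\[
\ell(g,h)=\tau^\top(Ag+Bh).
\]
Call $z$ \emph{mixed} if $\ell$ takes both positive and negative values on $C_z\times C_z$.

\paragraph{Step 2: Constructing the population.}
Suppose that for some table $\Pi_0=(\rho,u,v)$ and some nonconstant $\tau$, at most one index is not mixed. After permuting columns, every $z\ge1$ is mixed. Choose $w_z^\pm\in C_z\times C_z$ with $\pm\ell(w_z^\pm)>0$, and define the segments
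\[
I_z=\bigl\{(\rho,(u,v)+\delta_zw):w\in[w_z^-,w_z^+]\bigr\},\qquad I_0=\{\Pi_0\}.
\]
Choose positive $\delta_{J-1},\delta_{J-2},\dots,\delta_1$ in this order, each sufficiently small. Then:
\begin{enumerate}
\item[(1)] each $I_z$, $z\ge1$, consists of tables, and $\tau^\top[V(\Pi)-V(\Pi_0)]$ has opposite signs at its endpoints;
\item[(2)] if $z'<z$ and $j\ne z$, column $j$ of every table in $I_z$ is strictly smaller, entry by entry, than column $j$ of every table in $I_{z'}$.
\end{enumerate}
For (2), the first column lies below that of $\Pi_0$ by at least a fixed positive multiple of $\delta_z$, while the second is within $O(\delta_{z'})$ of it.

Set $\rho_d=\rho+\epsilon\tau_d$ and
\[
R(\Pi)=\sum_dx_d(\Pi,\rho_d)=\rho+\epsilon\,\tau^\top V(\Pi)+O(\epsilon^2).
\]
For small $\epsilon>0$, (1) and the intermediate value theorem give $\Pi_z\in I_z$ with $R(\Pi_z)=R(\Pi_0)$. Define $\Pi^d_z=T(\Pi_z,\rho_d)$. By compactness of the segments, the inequalities in (2) hold between $\Pi^d_z$ and $\Pi^d_{z'}$ for every $d$ when $\epsilon$ is small.

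Fix $j$, and list $0$ and the encouragements other than $j$ as $0=z_0<z_1<\dots<z_n$. As the outcome masses for $Y_d$, give the threshold type $(j,z_i)$ column $j$ of $\Pi^d_{z_{i-1}}-\Pi^d_{z_i}$. Give the stayer at $j$ column $j$ of $\Pi^d_{z_n}$. These vectors are positive. Their totals do not depend on $d$, because $T$ preserves column margins.

By telescoping, the table of $(Y_d,D_0)$ is $\Pi^d_0$, and the table of $(Y_d,D_z)$ agrees with $\Pi^d_z$ in every column $j\ne z$. The common row margin gives agreement in column $z$. Assumption~\ref{a:sim} therefore holds. Finally, $\Prb(Y=c_1\mid Z=z)=R(\Pi_z)$ does not depend on $z$, while the $\rho_d$ are not all equal.

\paragraph{Step 3: The remaining case restricts the derivatives.}
Suppose instead that for every table and every nonconstant $\tau$, at least two indices are not mixed. I derive a contradiction.

Fix $\rho$, and let $U\subset\Sx_J^2$ be the open set where $M$ is invertible. At a point of $U$, put $K=M^{-1}A$. For any $\sigma\in\R^J$ with distinct entries, there is a nonconstant $\tau$ with $\tau^\top Mh=\sigma^\top h$ on $H_J$. Then
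\[
\ell(g,h)=\sigma^\top\bigl(Kg+(I-K)h\bigr).
\]
For $h\in C_z$, we have $\ell(h,h)=\sum_{j\ne z}|h_j|(\sigma_z-\sigma_j)$. Every index other than the maximizer and the minimizer of $\sigma$ is therefore mixed. So the maximizer $z$ is not mixed, and $\ell\ge0$ on the closure of $C_z\times C_z$. Evaluating at $(e_z-e_j,0)$ and $(0,e_z-e_j)$ gives
\[
0\le\sigma^\top K(e_z-e_j)\le\sigma_z-\sigma_j.
\]
By continuity, this holds for every $\sigma$ that attains its maximum at $z$.

Taking $\sigma=-e_i$ for each $i\ne z,j$ shows that $K(e_z-e_j)=\theta_{zj}(e_z-e_j)$. Taking $\sigma=e_z$ shows that $\theta_{zj}\in[0,1]$. Applying $K$ to $(e_z-e_j)+(e_j-e_i)=e_z-e_i$ shows that the $\theta_{zj}$ are all equal. Thus, on $U$,
\begin{equation}\label{e:dV}
dV=M\bigl(\theta\,du+(1-\theta)\,dv\bigr),\qquad\theta=\frac{\operatorname{tr}K}{J-1}\in[0,1].
\end{equation}
Let $\vartheta(\rho,p)$ be the value of $\theta$ at $u=v=p$. It is smooth in $(\rho,p)$.

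\paragraph{Step 4: Flat level sets.}
I claim that for all $u,v,p\in\Sx_J$,
\begin{equation}\label{e:flat}
p=\vartheta(\rho,p)u+\bigl(1-\vartheta(\rho,p)\bigr)v\quad\Longrightarrow\quad V(\rho,u,v)=p.
\end{equation}
The argument is modeled on the proof that rulings of a developable surface extend to the boundary \citep{hn}. Suppress $\rho$.

For $h\in H_J$, consider the vector field $X_h=((1-\theta)h,-\theta h)$ on $U$. It annihilates $V$ by (\ref{e:dV}). So does the bracket
\[
[X_h,X_g]=(w,w),\qquad w=(X_g\theta)h-(X_h\theta)g.
\]
Hence $Mw=0$, and $w=0$. Since $\dim H_J\ge2$, for any $h\ne0$ we can take $g$ linearly independent of $h$. This gives $X_h\theta=0$. Both $\theta$ and $V$ are therefore constant along integral curves of $X_h$. The curve starting at $(p,p)$ is the line
\[
\xi_p(t)=\bigl(p+t(1-\vartheta(p))h,\;p-t\vartheta(p)h\bigr),
\]
for as long as that line stays in $U$.

Suppose that the line first leaves $U$ at $t^*>0$, with $\xi_p(t^*)\in\Sx_J^2$. For $0\le t<t^*$ and all $p'$ near $p$, the segment $\xi_{p'}([0,t])$ lies in $U$, so $V(\xi_{p'}(t))=p'$. Differentiating in $p'$ gives
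\[
M(\xi_p(t))\bigl(I-t\,h\,\nabla\vartheta(p)^\top\bigr)=I\quad\text{on }H_J.
\]
Letting $t\uparrow t^*$ shows that $M(\xi_p(t^*))$ is invertible, a contradiction. Thus $V(\xi_p(t))=p$ for all $t\ge0$ such that $\xi_p(t)\in\Sx_J^2$. Taking $h=u-v$ and $t=1$ proves (\ref{e:flat}).

\paragraph{Step 5: A probability reaches zero.}
For any $u$ and $v$, the map $p\mapsto\vartheta(\rho,p)u+(1-\vartheta(\rho,p))v$ has a fixed point on the segment $[u,v]$. By (\ref{e:flat}), $V(\rho,u,v)\in[u,v]$.

Uniqueness in Definition~\ref{d:adm}(i) gives $T(T(\Pi,\rho),\rho')=T(\Pi,\rho')$. Along the curve $\rho\mapsto T(\Pi,\rho)=(\rho,u(\rho),v(\rho))$, the first row therefore has derivative $V$ and the second has derivative $-V$. Equivalently,
\begin{equation}\label{e:ode}
u'=\frac{V-u}{\rho},\qquad v'=\frac{v-V}{1-\rho}.
\end{equation}
This curve lies in $\Sx_J^2$ for all $\rho\in(0,1)$. Let $L$ be the intersection of $\Sx_J$ with a line through two of its points. Since $V\in[u,v]$, the system (\ref{e:ode}) is tangent to $L\times L$, so a solution that starts there stays there. Identify $L$ affinely with $(0,1)$.

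Both (\ref{e:flat}) and (\ref{e:ode}) are unchanged by the substitution $(\rho,u,v,\vartheta)\mapsto(1-\rho,v,u,1-\vartheta)$. We may thus assume that $\vartheta(1/2,3/4)\ge1/2$. Choose $\kappa\in(0,1/16]$ such that $\vartheta(\rho,3/4)>1/3$ on $[1/2,1/2+\kappa]$. Start at $\rho=1/2$ with $u=1/8$ and $v=1-\kappa/8$.

On this interval $|u'|\le2$, so $u\le1/4$. While $v>3/4$, the function
\[
p\mapsto p-\vartheta(\rho,p)u-\bigl(1-\vartheta(\rho,p)\bigr)v
\]
is nonpositive at $p=u$ and positive at $p=3/4$. By (\ref{e:flat}), $V<3/4$. Hence $v$ increases, stays above $7/8$, and satisfies $v'\ge1/4$. It follows that $v(1/2+\kappa)\ge1+\kappa/8$, which lies outside $L$. This contradiction shows that the case of Step~2 must occur.\hfill$\square$

\subsection{Proof of Theorem~\ref{t:tri}}

\paragraph{Step 1: Triangular links give uniqueness.}
Use the coordinates in which $\Gamma$ is triangular, extending the affine coordinates on $\Sx_q$ to linear forms on $\R^q$. The derivative $D\Gamma$ is invertible, so its diagonal entries never vanish. After changing signs, they are positive.

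Let $\alpha$ and $\alpha'$ solve (\ref{e:sys}) and agree in their first $k-1$ coordinates. Put $x_d=\alpha'_{dk}-\alpha_{dk}$, so that $x_0=0$. The mean value theorem, applied to coordinate $k$, gives
\[
\sum_{G\in\G_z}w_G\,(x_z-x_{j(G)})=0,\qquad w_G>0,\quad z\ge1.
\]
By Lemma~\ref{l:max}, $x=0$. Induction gives $\alpha'=\alpha$, and (\ref{e:pi}) identifies every $\pi_d$.

\paragraph{Step 2: The Jacobian and the iteration.}
The Jacobian of (\ref{e:sys}) is block triangular in $k$. Each diagonal block has the form just displayed, so it is nonsingular.

Now consider the iteration for coordinate $k$ when a solution exists. The right side of equation $z$ is strictly increasing in $\alpha_{zk}$, and its range does not depend on the other $\alpha_{jk}$. Each update is therefore well defined. By the mean value theorem, the new error at $z$ is a weighted average of the old errors at those $j$ with $z\to j$. The errors stay bounded, so the weights stay above some $c>0$. The error at $0$ is zero, and every $z$ reaches $0$ in at most $J-1$ steps. The largest absolute error thus shrinks by a factor of at most $1-c^{J-1}$ every $J-1$ rounds.

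\paragraph{Step 3: Flows that cancel.}
A set of vectors \emph{positively spans} a space $F$ if its nonnegative combinations fill $F$. This fails exactly when some nonzero linear form on $F$ is nonnegative on the set. A positively spanning set has a finite positively spanning subset. For a finite set, the property survives small perturbations within $F$, and every element of $F$ is a combination with strictly positive coefficients.

\begin{lemma}\label{l:cycle}
Let $\alpha_0,\dots,\alpha_{J-1}$ be not all equal. Let the subspace $F\subset H_q$ contain $\Gamma(\alpha_z+\beta)-\Gamma(\alpha_j+\beta)$ for all $z$, $j$, and $\beta$. Suppose that for each $z\ge1$ there are $\beta_{zj}$ such that the vectors
\[
w_{zj}=\Gamma(\alpha_z+\beta_{zj})-\Gamma(\alpha_j+\beta_{zj}),\qquad j\ne z,
\]
positively span $F$. Then neither version of Assumption~\ref{a:link} is identifying.
\end{lemma}

\begin{proof}
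Use single-response types in version (a) and threshold types in version (b). Give type $(j,z)$ mass $n_{zj}$ and outcome distributions $\Gamma(\alpha_d+\beta_{zj})$. Before normalization, the difference between the outcome masses in arm $z$ and arm $0$ is
\[
\sum_{j\ne z}n_{zj}w_{zj}+r_z.
\]
In version (a), $r_z=0$. In version (b), $r_z\in F$ is the contribution of types with thresholds below $z$. For $z=1,2,\dots$ in turn, choose $n_{zj}>0$ to make the difference zero.

Add stayers of mass $N$ at each $j$. In version (b), give them distributions $\Gamma(\alpha_d)$. In version (a), give them outcome masses
\[
N\,\Gamma(\alpha_d)+\sum_{z\ge1,\,z\ne j}n_{zj}\bigl[\Gamma(\alpha_d)-\Gamma(\alpha_d+\beta_{zj})\bigr].
\]
These are positive for large $N$, and they give each baseline group the distributions $\Gamma(\alpha_d)$. After normalization, Assumption~\ref{a:link} holds and $Y$ is independent of $Z$. Since $\pi_d\to\Gamma(\alpha_d)$ as $N\to\infty$, the $\pi_d$ are not all equal for large $N$. Apply Lemma~\ref{l:twin}.
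\end{proof}

\paragraph{Step 4: Other links fail.}
Call a pair $(E,F)$ of subspaces of $H_q$ \emph{invariant} if $D\Gamma(\eta)E=F$ for all $\eta$. The pair $(H_q,H_q)$ is invariant. A nested chain of invariant pairs of all dimensions would make $D\Gamma$ triangular in fixed bases, and hence make $\Gamma$ triangular. If $\Gamma$ is not triangular, there is therefore an invariant pair $(E,F)$ of dimension at least two that contains no invariant pair of one lower dimension.

Let $\Sigma$ be the unit sphere of $E$, and fix $t\in\Sigma$. The vectors
\[
\Gamma(t+\beta)-\Gamma(t'+\beta),\qquad t'\in\Sigma,\quad\beta\in H_q,
\]
lie in $F$, by integration along the segment from $t'$ to $t$. They also positively span $F$. Otherwise, some nonzero linear form $\phi$ on $F$ is nonnegative on all of them. For each $\beta$, its value is then minimized over $t'\in\Sigma$ at $t'=t$. The first-order condition gives $\phi(D\Gamma(t+\beta)e)=0$ for all $e\in E\cap t^\perp$ and all $\beta$. This makes $(E\cap t^\perp,\ker\phi)$ invariant, a contradiction.

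For each $t$, choose a finite list of pairs $(t',\beta)$ whose vectors positively span $F$. The same list works in a neighborhood of $t$. By compactness, finitely many lists serve all of $\Sigma$. Let $n$ be their greatest length, and let $P$ be the set of points $t'$ that they contain. The set $P$ has at least two points, since the list serving a point of $P$ must give nonzero vectors.

For any $J\ge(n+1)|P|$, choose $\alpha_d\in P$ so that each point is used at least $n+1$ times. For each $z\ge1$, take a list that serves $\alpha_z$. Assign its entries $(t',\beta)$ to distinct treatments $j\ne z$ with $\alpha_j=t'$, and put $\beta_{zj}=\beta$. Set the remaining $\beta_{zj}$ to zero. Lemma~\ref{l:cycle} applies.\hfill$\square$

\subsection{Proof of Corollary~\ref{c:sym}}

Suppose that $\Gamma$ is symmetric and triangular, and let $\bar\pi$ be the uniform distribution. The first coordinate gives nonzero linear forms $\phi,\psi$ on $H_q$ and a continuous function $g$ with
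\[
\phi(\Gamma(\eta)-\bar\pi)=g(\psi(\eta)).
\]
By symmetry, the identity persists when $\phi$ and $\psi$ are composed with the same permutation.

The permuted copies of $\phi$ span the dual of $H_q$. Indeed, $\phi$ minus a suitable transposed copy is a nonzero multiple of a difference of two coordinates, and permutations give all such differences. Choose a basis $\phi_1,\dots,\phi_{q-1}$ among the copies. The corresponding $\psi_i$ are linearly independent, because $\Gamma$ would otherwise be constant along their common kernel. In the coordinates $\phi_i$, the image of $\Gamma$ is then the cube $g(\R)^{q-1}$. Its closure has $2^{q-1}$ vertices, while the simplex has $q$. This is impossible for $q\ge3$.\hfill$\square$

\subsection{Proof of Theorem~\ref{t:logit}}

For $q=2$, every link is triangular and Theorem~\ref{t:tri} applies. Here subscripts $k,l$ refer to categories.

\paragraph{Step 1: At most three treatments.}
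Let $J=3$, let $\alpha$ and $\alpha'$ solve (\ref{e:sys}), and put $\delta_d=\alpha'_d-\alpha_d$. Use the norm $\|\delta\|=\max_k\delta_k-\min_k\delta_k$ on $H_q$. In either version, $\G_1$ contains at most one group with baseline $2$. If $\G_1$ consists of that group alone, injectivity of $\Gamma$ gives $\delta_1=\delta_2$.

Otherwise $1\to0$. Suppose that $\delta_1\ne0$, with its maximum at $k$ and its minimum at $l$. Adding $\delta_1$ to a logit index strictly raises the probability of $c_k$ and strictly lowers that of $c_l$. This happens in every term of equation $1$ with baseline $0$. A group with baseline $2$ must offset both changes, so its log odds of $c_k$ against $c_l$ must fall:
\[
(\delta_{1k}-\delta_{2k})-(\delta_{1l}-\delta_{2l})<0.
\]
Thus $1\to0$ implies that $\delta_1=0$ or $\|\delta_1\|<\|\delta_2\|$.

The same statements hold with $1$ and $2$ exchanged. By connectedness, we may assume that $1\to0$. Equation $2$ gives $\|\delta_2\|\le\|\delta_1\|$ in every case. Hence $\delta_1=0$, and then $\delta_2=0$. For $J=2$ there is no offsetting group, so $\delta_1=0$ at once.

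\paragraph{Step 2: Four or more treatments.}
Let $J\ge4$ and $q=3$. Put $b_i=e_i-e_{i+1}$, with indices modulo $3$. These three vectors positively span $H_3$, and so do their negatives. Choose $\alpha_d$ so that $(b_1^\top\alpha_d,b_2^\top\alpha_d,b_3^\top\alpha_d)$ equals
\[
(-4,2,2),\qquad(1,-2,1),\qquad(1,1,-2),\qquad(2,-1,-1)
\]
for $d=0$, $d=1$, $d=2$, and $d\ge3$, respectively. With $\beta=s(e_i+e_{i+1}-2e_{i+2})$ and $s\to\infty$,
\[
\Gamma(\alpha_z+\beta)-\Gamma(\alpha_j+\beta)\to\bigl[\Lambda(b_i^\top\alpha_z)-\Lambda(b_i^\top\alpha_j)\bigr]b_i.
\]
Pair $i=1,2,3$ with $j=3,2,0$ when $z=1$, with $j=3,0,1$ when $z=2$, and with $j=0,1,2$ when $z\ge3$. The three coefficients are all negative for $z=1,2$ and all positive for $z\ge3$. For large finite $s$, the three vectors therefore positively span $H_3$. Set any remaining $\beta_{zj}$ to zero and apply Lemma~\ref{l:cycle}.

For $q>3$, split $c_3$ uniformly at random in both resulting populations. This preserves the multinomial logit form.\hfill$\square$

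\subsection{Proof of Proposition~\ref{p:open}}

Give the single-response type $(j,z)$ column $j$ of $\Pi^d_0-\Pi^d_z$, and give the stayers what remains of $\Pi^d_0$. For Table~\ref{tab}, all these masses are positive. This yields one population, and Lemma~\ref{l:twin} yields a second with no effects. The same construction works for all latent tables near either one that satisfy similarity and have common margins.

Such tables are smoothly parametrized by $15$ numbers: three outcome probabilities, and two treatment shares and two log odds ratios in each arm. The observed tables also have $15$ free entries. By the inverse function theorem, it suffices to show that the map between them has an injective derivative at both populations.

Write $\Prb(Y_d=c_1\mid D_z=j)=\Lambda(a_{zd}+b_{zj})$. Take a tangent direction, denoted by dots, that leaves the observed tables unchanged. Then $\dot p_{zj}=0$ and $\dot b_{zj}=-\dot a_{zj}$. Hence, for every $z$,
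\[
\dot\pi_{d1}=\sum_jr_z(d,j)(\dot a_{zd}-\dot a_{zj}),\qquad r_z(d,j)=\frac{xy}{x+y},
\]
where $(x,y)$ is column $j$ of $\Pi^d_z$. Let $\sigma_z$ be the stationary law of the Markov chain with transition rates $r_z(d,j)$. Then $\sum_d\sigma_{zd}\dot\pi_{d1}=0$. Direct calculation gives
\[
\begin{array}{lll}
\text{first population:}&\sigma_0=(1729,3025,3025)/7779,&\sigma_1=(144,427,104)/675,\\[2pt]
\text{second population:}&\sigma_0=(3025,1729,1729)/6483,&\sigma_1=(24,21,8)/53.
\end{array}
\]
In both cases, $\sigma_2$ is $\sigma_1$ with its last two entries exchanged. Those entries differ, and the first entries of $\sigma_0$ and $\sigma_1$ differ. The three vectors are therefore linearly independent, so $\dot\pi_{d1}=0$ for all $d$. Positivity of the rates then makes $\dot a_{zd}$ constant in $d$, so the tangent direction is zero.

Small neighborhoods of the two populations thus map onto neighborhoods of the same observed tables. The effects at their centers are $18/55>0.3$ and $0$, and the intersection of the two images is the required open set.\hfill$\square$

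\end{document}
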